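# Nonlinear feedback versus Petersen's lemma: a cube-root law for data-driven stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petersen's lemma reduces to one linear matrix inequality (LMI) the search for a linear gain and a quadratic Lyapunov function that serve all linear systems consistent with noisy data. We ask how much more noise can be tolerated if the feedback and the common Lyapunov function are arbitrary. We consider discrete-time input-state data of full row rank and an energy bound on the noise that is compatible with them. Suppose that, with the noise amplitude multiplied by $c\,\tau^{1/3}$, some causal controller stabilizes the consistent systems under arbitrary switching. We prove that the LMI is then feasible for the original bound. Here $c$ is a universal constant and $\tau$ is the half-life of a linear quadratic regulator computed from the data. A planar oscillator attains the order $\tau^{1/3}$. If the experiment has $T$ samples and starts at rest, then $\tau\le 2T$, and for large $T$ the worst-case factor lies between constant multiples of $(T/\ln T)^{1/3}$ and $T^{1/3}$. Without the start at rest, no bound in terms of $T$ exists.

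## 1 Introduction

### Motivation and the two uses of Petersen's lemma

Bisoffi, De Persis and Tesi [1] describe the systems consistent with noisy data as a matrix ellipsoid, and apply Petersen's lemma to it in two ways. For linear systems they take a constant multiplier. This gives an LMI that is necessary and sufficient for the existence of a linear gain and a common quadratic Lyapunov function. For polynomial systems they apply the lemma at each state separately, which allows nonlinear feedback and nonquadratic Lyapunov functions.

Nothing restricts the second idea to nonlinear plants. One can also ask, for linear data, that some Lyapunov function decrease at each state along all consistent systems. If the LMI is infeasible, how much can this freedom recover?

We measure the answer by the factor by which the noise bound can be enlarged. This factor can be bounded independently of the dimensions, of the conditioning of the data and of the shape of the noise bound. What governs it is a time scale.

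### Contributions

All results concern discrete time and data of full row rank.

*(C1)* Among controllers that tolerate switching within the matrix ellipsoid, none improves on the LMI by more than a factor $c\,\tau^{1/3}$ (Theorem 1). This class includes every continuous feedback with a common Lyapunov function.

*(C2)* The order $\tau^{1/3}$ is attained with two states and one input (Theorem 2).

*(C3)* An experiment of length $T$ started at rest has $\tau\le2T$. For such experiments the worst-case factor is $T^{1/3}$, up to constants and a factor $(\ln T)^{1/3}$ (Corollary 1).

*(C4)* The main tool is a planar martingale that avoids $N$ prescribed strips through the origin, of width of order $N^{-1/3}$, with bounded variance (Lemma 4).

### Relations with the literature

*(C1)* The conditions in [1], [2] are exact for quadratic stabilization, which for one norm-bounded block amounts to a small-gain condition [3], [4]. Rotea and Khargonekar [5] showed in continuous time that nonlinear feedback brings no advantage as long as the Lyapunov function is quadratic. These results do not limit what other Lyapunov functions can do. The accuracy of ellipsoidal norms in [6] concerns the decay rate, not the size of the uncertainty. For a fixed linear loop, Megretski [7] asked how conservative the circle criterion is, and Rump [8] solved the matrix problem posed there. The best general bound we can extract from existing ideas comes from treating the uncertainty as multiplicative noise, as in [9]. It has order $\tau^{1/2}$, and we derive it in Section 4.1 for comparison.

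*(C2)* Blanchini and Megretski [10] showed that nonlinear feedback can outperform linear feedback under time-varying uncertainty. Our example borrows their mechanism, an oscillator with an uncertain input direction. Its realization by data, its rate and the optimality of that rate are added here.

*(C3)* Peregudin and Dinh determine noise limits for scalar experiments [11] and bound the error tolerance of short experiments [12]. Shakouri, Heidema and van Waarde [13] stabilize any compact set of stabilizable time-invariant systems by nonlinear dynamic feedback. Controllers that rely on the parameters being constant are outside our class; see Section 4.3.

*(C4)* The proof of Lemma 4 adapts an argument of Paterson, Peres, Thorup, Winkler and Zwick [14]. They compare the variance of a mass distribution with its mean pairwise distance to show that $N$ stacked blocks overhang a table by at most order $N^{1/3}$.

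### Structure

Section 2 states the problem and builds the regulator that defines $\tau$. Section 3 proves the upper bound, and Section 4 discusses it. Section 5 gives the matching example. Two proofs are in the appendix.

## 2 Preliminaries and problem setting

### 2.1 Notation and Petersen's lemma

We write $|\cdot|$ for the Euclidean norm and $\dagger$ for the Moore–Penrose inverse. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, or the $\ell^2$ norm of a sequence indexed by $k\ge0$. For a function analytic on the closed unit disc, $\|\cdot\|_\infty$ is its largest norm on the unit circle. Convolution is $(\theta*a)_t=\sum_{s=0}^t\theta_sa_{t-s}$. We identify $\mathbb R^2$ with $\mathbb C$ when convenient.

We use Petersen's lemma in the form obtained by combining it with the bounded real lemma.

**Fact 1** ([3], [4]). *Let $F$, $E$, $G$ be real matrices. There is $P\succ0$ with*
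$$(F+E\Upsilon G)P(F+E\Upsilon G)^\top\prec P\quad\text{for all real }\Upsilon\text{ with }\|\Upsilon\|\le1$$
*if and only if $F$ is Schur stable and $\|G(I-\zeta F)^{-1}E\|_\infty<1$.*

### 2.2 Problem formulation

An experiment on the unknown system $x^+=A_\star x+B_\star u+d$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, gives
$$U_0=[u(0)\cdots u(T-1)],\quad X_0=[x(0)\cdots x(T-1)],\quad X_1=[x(1)\cdots x(T)].$$
We say that it *starts at rest* if $x(0)=0$.

**Assumption 1.** The matrix $W_0:=\begin{bmatrix}X_0\\U_0\end{bmatrix}$ has full row rank.

For a real matrix $\Delta$ with $n$ rows, the consistent systems form the matrix ellipsoid
$$\mathcal C(\Delta):=\{(A,B):\ DD^\top\preceq\Delta\Delta^\top\text{ for }D=X_1-AX_0-BU_0\}.$$
Let $[\hat A\ \hat B]:=X_1W_0^\dagger$ be the least-squares estimate and $R_0:=X_1-[\hat A\ \hat B]W_0$ its residual. The set $\mathcal C(\Delta)$ is nonempty exactly when $R_0R_0^\top\preceq\Delta\Delta^\top$. We then call $\Delta$ *admissible*, and $(\hat A,\hat B)\in\mathcal C(\Delta)$.

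A gain $K$ *quadratically stabilizes* $\mathcal C(\Delta)$ if some $P\succ0$ satisfies $(A+BK)P(A+BK)^\top\prec P$ on that set. The next fact decides when such a gain exists.

**Fact 2** ([1, Thm. 1]). *Under Assumption 1 and for admissible $\Delta$, the set $\mathcal C(\Delta)$ is quadratically stabilizable if and only if there are $P\succ0$ and $Y$ with*
$$\begin{bmatrix}-P-X_1X_1^\top+\Delta\Delta^\top&0&-X_1W_0^\top\\0&-P&[P\ \ Y^\top]\\-W_0X_1^\top&[P\ \ Y^\top]^\top&-W_0W_0^\top\end{bmatrix}\prec0.\tag{1}$$

We compare (1) with a much weaker requirement. Consider
$$x_{t+1}=A_tx_t+B_tu_t,\qquad(A_t,B_t)\in\mathcal C(\Delta).\tag{2}$$
We call $\mathcal C(\Delta)$ *robustly stabilizable* if there are functions $u_t=u_t(x_0,\dots,x_t)$ with two properties for each $x_0$:

- the solutions of (2) are bounded uniformly in $t$ and in the sequence $(A_t,B_t)$;
- each solution tends to zero.

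This covers the pointwise approach. Suppose $\mathcal K$ is continuous with $\mathcal K(0)=0$, that $V$ is continuous, positive definite and radially unbounded, and that
$$V(Ax+B\mathcal K(x))<V(x)\quad\text{for all }x\ne0,\ (A,B)\in\mathcal C(\Delta).\tag{3}$$
Since $\mathcal C(\Delta)$ is compact, Lyapunov's argument shows that it is robustly stabilizable.

Our problem is to find how large $\kappa$ can be if $\mathcal C(\kappa\Delta)$ is robustly stabilizable while (1) is infeasible for $\Delta$. The next assumption is necessary for robust stabilizability, so it costs nothing.

**Assumption 2.** The pair $(\hat A,\hat B)$ is stabilizable.

### 2.3 A regulator built from the data and its properties

Following the parametrization of closed loops in [15], [16], we represent a transition by a vector $z\in\mathbb R^T$, with present state $X_0z$ and next state $X_1z$. For $x\in\mathbb R^n$, consider
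$$\text{minimize }\sum_{k\ge0}|z_k|^2\quad\text{subject to}\quad X_0z_0=x,\quad X_0z_{k+1}=X_1z_k.\tag{4}$$
A cost of this kind serves as a regularizer in [17].

**Lemma 1.** *Under Assumptions 1–2, there are $S\succ0$, $G$ and a Schur stable $F$ such that (4) has value $x^\top Sx$ and minimizer $z_k=GF^kx$. They satisfy*
$$X_0G=I,\quad X_1G=F,\quad S=G^\top G+F^\top SF,\quad G=X_0^\top S-X_1^\top SF.\tag{5}$$

*Proof.* Put $x_k=X_0z_k$ and write $z_k=X_0^\dagger x_k+v_k$ with $v_k\in\ker X_0$. Then (4) is a linear quadratic problem with state $x_k$, input $v_k$ and positive definite stage cost $|X_0^\dagger x_k|^2+|v_k|^2$. It is stabilizable, because $z_k=W_0^\dagger(x_k,Kx_k)$ gives $x_{k+1}=(\hat A+\hat BK)x_k$. Standard theory yields all claims but the last identity.

By Bellman's equation, $Gx$ minimizes $|z|^2+(X_1z)^\top S(X_1z)$ subject to $X_0z=x$. Hence $G+X_1^\top SF=X_0^\top L$ for some matrix $L$. Multiplying by $G^\top$ gives $L=S$. □

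We define the gain $K_\circ$ and the *half-life* $\tau$ of the data by
$$K_\circ:=U_0G,\qquad\tau:=\min\{k\ge1:\ (F^k)^\top SF^k\preceq\tfrac12S\}.$$
Neither depends on $\Delta$. For every $\xi\in\mathbb C^n$ and every integer $j\ge0$,
$$\sum_{k\ge j\tau}|GF^k\xi|^2\le2^{-j}\sum_{k\ge0}|GF^k\xi|^2.\tag{6}$$

The next lemma uses that $X_0$ and $X_1$ are shifts of one trajectory.

**Lemma 2.** *Under Assumptions 1–2, an experiment that starts at rest has $\tau\le2T$.*

*Proof.* Fix $x$. Put $z_k=GF^kx$, $f_k=SF^kx$ and $J_k=\sum_{j\ge k}|z_j|^2=f_k^\top X_0z_k$. By (5), the entry of $z_k$ with index $t\in\{0,\dots,T-1\}$ is
$$z_k[t]=x(t)^\top f_k-x(t+1)^\top f_{k+1}.$$
For $k\ge T$, telescoping and $x(0)=0$ give $x(t)^\top f_k=-\sum_{j=1}^tz_{k-j}[t-j]$. By the Cauchy–Schwarz inequality,
$$|X_0^\top f_k|^2\le T\sum_{j=1}^T|z_{k-j}|^2.$$
For $T\le k<2T$ we obtain $J_{2T}^2\le J_k^2\le T(J_0-J_{2T})|z_k|^2$. Summing over these $T$ values of $k$ gives $J_{2T}^2\le(J_0-J_{2T})^2$. Hence $J_{2T}\le J_0/2$. □

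We also need two properties of the matrix ellipsoid.

**Lemma 3.** *Let Assumptions 1–2 hold and let $\Delta$ be admissible.*

*(i) If $\|G(I-\zeta F)^{-1}\Delta\|_\infty<1$, then $K_\circ$ quadratically stabilizes $\mathcal C(\Delta)$.*

*(ii) If $e\in\mathbb R^n$ and $ee^\top\preceq(\kappa^2-1)\Delta\Delta^\top$, then $\mathcal C(\kappa\Delta)$ contains all pairs*
$$[A\ B]=(X_1+e\upsilon^\top)W_0^\dagger,\qquad\upsilon\in\mathbb R^T,\ |\upsilon|\le1.\tag{7}$$

*Proof.* (i) For $(A,B)\in\mathcal C(\Delta)$ we have $D=\Delta\Upsilon$ with $\|\Upsilon\|\le1$. By (5),
$$A+BK_\circ=(AX_0+BU_0)G=F-\Delta\Upsilon G,$$
and Fact 1 applies.

(ii) Let $\Pi=W_0^\dagger W_0$, an orthogonal projection with $R_0\Pi=0$. The pair (7) has $D=R_0-e\upsilon^\top\Pi$. Hence $DD^\top\preceq R_0R_0^\top+ee^\top\preceq\kappa^2\Delta\Delta^\top$. □

## 3 A bound on what nonlinear feedback can gain

To defeat every controller, we construct a random vector that tends to zero while its mean inner product with the state stays constant. This works as long as the component of the vector along a noise direction is not too small. When the vector oscillates, that component crosses zero, and we make it jump over the crossings by zero-mean kicks.

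The next lemma bounds the cost of the kicks. It is proved in Appendix A.

**Lemma 4.** *Fix $\beta_0\in\mathbb R^2$ and unit vectors $v_1,\dots,v_N\in\mathbb R^2$. Consider*
$$\beta_t=\beta_{t-1}+d_t+\theta_t,\qquad t=1,\dots,N,$$
*where the drift $d_t\in\mathbb R^2$ and a clearance $r_t\ge0$ are prescribed functions of $\theta_1,\dots,\theta_{t-1}$. The kicks $\theta_t$ can be chosen at random, each with finitely many values and with zero mean given the earlier ones, so that $|\langle\beta_t,v_t\rangle|\ge r_t$ for every $t$ and every outcome, and*
$$\mathbb E\sum_t|\theta_t|^2\le7000\,\mathbb E\Lambda^2,\qquad\Lambda:=\max\Big\{N^{1/3}\max_tr_t,\ \sum_t|d_t|\Big\}.$$

From this lemma we derive a deterministic inequality that every robustly stabilizable ellipsoid obeys. Put $c_1:=7\cdot10^5$.

**Proposition 1.** *Let Assumption 1 hold, and let a robustly stabilizable ellipsoid contain the pairs (7) for some $e$. For a square-summable sequence $f_k\in\mathbb C^n$, define*
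$$a_k=X_0^\top f_k-X_1^\top f_{k+1},\qquad b_k=e^\top f_k.\tag{8}$$
*Fix $\omega\in\mathbb C$ with $|\omega|=1$, write $(\nabla a)_k=a_k-\omega a_{k+1}$, and define $\nabla b$ in the same way. Then, for every integer $N\ge1$,*
$$|b_0|^2\le c_1\Big(N^{-1/3}\|a\|^2+N^{5/3}\|\nabla a\|^2+(N-1)\|\nabla b\|^2\Big).\tag{9}$$

*Proof.* Suppose that (9) fails. Scale $f$ so that $b_0=1$, and let $\gamma<1$ be the resulting right-hand side of (9).

*Step 1: choice of the kicks.* We take $\theta_0=1$ and construct complex random variables $\theta_1,\theta_2,\dots$, each with zero mean given the earlier ones. Put
$$\Phi=\theta*f,\qquad\alpha=\theta*a,\qquad y=\theta*b,$$
so that $y_t=e^\top\Phi_t$. We require
$$|\operatorname{Re}y_t|\ge|\alpha_{t-1}|\qquad(t\ge1).\tag{10}$$

The variable $\beta_t=\omega^ty_t$ satisfies $\langle\beta_t,\omega^t\rangle=\operatorname{Re}y_t$ and
$$\beta_t=\beta_{t-1}+d_t+\omega^t\theta_t,\qquad d_t=-\omega^{t-1}(\theta*\nabla b)_{t-1}.$$
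On each block $jN<t\le(j+1)N$, apply Lemma 4 conditionally on the earlier blocks, with $v_t=\omega^t$, $r_t=|\alpha_{t-1}|$ and kicks $\omega^t\theta_t$. We absorb the first drift of the block into the initial position. This gives (10).

Let $I_j=\{jN,\dots,(j+1)N-1\}$. The quantity $\Lambda$ of block $j$ satisfies
$$\Lambda_j^2\le N^{2/3}\max_{t\in I_j}|\alpha_t|^2+(N-1)\sum_{t\in I_j}|(\theta*\nabla b)_t|^2.\tag{11}$$

*Step 2: the kicks have finite energy.* For $t\ge1$,
$$\omega^t\alpha_t=\omega^{t-1}\alpha_{t-1}-\omega^{t-1}(\theta*\nabla a)_{t-1}+\omega^t\theta_ta_0.$$
Let $\mu_t=\sum_{s=jN+1}^t\omega^s\theta_s$. For $t,t'\in I_j$ it follows that
$$|\alpha_t|\le|\alpha_{t'}|+\sum_{s\in I_j}|(\theta*\nabla a)_s|+2|a_0|\max_{s\in I_j}|\mu_s|.$$
Average over $t'$, square, and apply Doob's $L^2$ inequality to the martingale $\mu$. This gives
$$\mathbb E\max_{t\in I_j}|\alpha_t|^2\le\mathbb E\sum_{t\in I_j}\Big(\frac3N|\alpha_t|^2+3N|(\theta*\nabla a)_t|^2+48|a_0|^2|\theta_t|^2\Big).\tag{12}$$
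Averaging $|a_0|\le|a_k|+\sum_{i<k}|(\nabla a)_i|$ over $0\le k<N$ also gives
$$|a_0|^2\le\frac2N\|a\|^2+2N\|\nabla a\|^2.\tag{13}$$

Let $\Xi_J=\mathbb E\sum_{t=0}^{JN}|\theta_t|^2$, which is finite. The kicks are orthogonal in $L^2$, so every square-summable sequence $w$ satisfies
$$\sum_{t\le JN}\mathbb E|(\theta*w)_t|^2\le\|w\|^2\,\Xi_J.\tag{14}$$
Combining (11)–(14),
$$\sum_{j<J}\mathbb E\Lambda_j^2\le\Big(99N^{-1/3}\|a\|^2+99N^{5/3}\|\nabla a\|^2+(N-1)\|\nabla b\|^2\Big)\Xi_J.$$
Since $99\cdot7000\le c_1$, Lemma 4 yields $\Xi_J\le1+\gamma\,\Xi_J$. Thus $\Xi_J\le1/(1-\gamma)$ for all $J$. By (14) with $w=f$, we conclude that $\mathbb E|\Phi_t|\to0$.

*Step 3: no controller works.* Put $\upsilon_t=\operatorname{Re}\alpha_t/\operatorname{Re}y_{t+1}$, with $0/0:=0$. By (10), $|\upsilon_t|\le1$. Run (2) from $x_0=e$, with the pairs (7) given by $\upsilon_t$ and with a robustly stabilizing controller. For $z_t=W_0^\dagger(x_t,u_t)$ we have
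$$x_t=X_0z_t,\qquad x_{t+1}=X_1z_t+e\,\upsilon_t^\top z_t.$$

The vector $z_t$ depends only on $\theta_0,\dots,\theta_t$. Let $\mathbb E_t$ denote expectation given these variables. By (8), $\alpha_t=X_0^\top\Phi_t-X_1^\top\mathbb E_t\Phi_{t+1}$. Therefore
$$\mathbb E_t\operatorname{Re}(\Phi_{t+1}^\top x_{t+1})=\operatorname{Re}\big(X_1^\top\mathbb E_t\Phi_{t+1}+\alpha_t\big)^\top z_t=\operatorname{Re}(\Phi_t^\top x_t).$$
So $\mathbb E\operatorname{Re}(\Phi_t^\top x_t)=b_0=1$ for all $t$. This is impossible, because $x_t$ is uniformly bounded and $\mathbb E|\Phi_t|\to0$. □

Applying Proposition 1 to filtered trajectories of the regulator gives the main result.

**Theorem 1.** *There is a universal constant $c$ with the following property. Let Assumptions 1–2 hold and let $\Delta$ be admissible. If $\mathcal C(c\,\tau^{1/3}\Delta)$ is robustly stabilizable, then $K_\circ$ quadratically stabilizes $\mathcal C(\Delta)$. In particular, (1) is feasible.*

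*Proof.* Put
$$c_2=\sqrt{21c_1},\qquad c_3=32^{1/3}(64c_2)^{4/3},\qquad c=3c_3,\qquad\kappa=c\,\tau^{1/3}.$$

*Step 1: reduction to one noise direction.* Among the vectors $e=\frac\kappa2\Delta q$ with $q$ a real unit vector, choose one that maximizes
$$\Gamma:=\|g\|_\infty,\qquad g(\zeta):=G(I-\zeta F)^{-1}e=\sum_{k\ge0}g_k\zeta^k.$$
Splitting a complex vector into its real and imaginary parts gives
$$\|G(I-\zeta F)^{-1}\Delta\|_\infty\le2\sqrt2\,\Gamma/\kappa.$$
By Lemma 3(i), it suffices to show that $\Gamma\le c_3\tau^{1/3}$. We may therefore assume $\Gamma^3>32\tau$. By Lemma 3(ii), Proposition 1 applies to $e$.

Define
$$h_k=e^\top SF^ke=\sum_{j\ge0}g_j^\top g_{j+k},\qquad h(\zeta)=\sum_{k\ge0}h_k\zeta^k.$$
On the unit circle, $|g|^2=2\operatorname{Re}h-h_0$. Since $|g|^2$ is subharmonic and $h_0\ge0$,
$$|g(\zeta)|^2\le2|h(\zeta)|\qquad(|\zeta|\le1).\tag{15}$$

*Step 2: filtered trajectories.* Let $\zeta=(1-1/M)\omega$, with $M\ge1$ real and $|\omega|=1$. Take $f_k=SF^k(I-\zeta F)^{-1}e$. By (5), the sequences (8) are
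$$a_k=GF^k(I-\zeta F)^{-1}e=\sum_{j\ge0}\zeta^jg_{k+j},\qquad b_k=\sum_{j\ge0}\zeta^jh_{k+j}.$$
They are the Fourier coefficients of nonnegative index of $g(w)/(1-\zeta\bar w)$ and $|g(w)|^2/(1-\zeta\bar w)$ on $|w|=1$. Parseval's identity gives
$$\|a\|^2\le M\Gamma^2,\qquad\|b\|^2\le M\Gamma^4.\tag{16}$$

*Step 3: $h$ is large at some interior point.* Take $M=\tau$ in Step 2. Since $g_k=a_k-\zeta a_{k+1}$, summation by parts gives
$$\omega g'(\omega)=\sum_{k\ge1}k\,\omega^kg_k=\sum_{k\ge1}\Big(1+\frac{k-1}\tau\Big)\omega^ka_k.$$
Split the sum into the ranges $j\tau\le k<(j+1)\tau$. By the Cauchy–Schwarz inequality, (6) and (16),
$$|g'(\omega)|\le\tau\Gamma\sum_{j\ge0}(j+2)2^{-j/2}\le16\,\tau\Gamma.$$
This holds for all $\omega$, hence on the whole disc.

Now fix $\omega$ with $|g(\omega)|=\Gamma$ and put $\zeta_\star=\big(1-\frac1{32\tau}\big)\omega$. Then $|g(\zeta_\star)|\ge\Gamma/2$, and (15) yields
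$$|h(\zeta_\star)|\ge\Gamma^2/8.\tag{17}$$

*Step 4: $h$ cannot grow quickly.* Let $1\le M\le32\tau$. Filter the sequence of Step 2 once more, by setting $\tilde f_k=\sum_{j\ge0}\zeta^jf_{k+j}$. The corresponding sequences (8) satisfy
$$\tilde b_0=\sum_{k\ge0}(k+1)h_k\zeta^k=\frac{d}{d\zeta}\big(\zeta h(\zeta)\big),\qquad\|\tilde a\|\le M\|a\|.$$
Moreover $(\nabla\tilde a)_k=a_k-\omega\tilde a_{k+1}/M$, so $\|\nabla\tilde a\|\le2\|a\|$. Likewise $\|\nabla\tilde b\|\le2\|b\|$.

Choose $N=\lceil(M/\Gamma)^{3/2}\rceil$. Since $M<\Gamma^3$, we have $N\le2M$. Proposition 1 and (16) give
$$|\tilde b_0|^2\le c_1\big(17N^{-1/3}M^3\Gamma^2+4(N-1)M\Gamma^4\big)\le21c_1(M\Gamma)^{5/2}.$$
On the segment from $0$ to $\zeta_\star$, the derivative of $\zeta h(\zeta)$ therefore has modulus at most $c_2\Gamma^{5/4}(1-|\zeta|)^{-5/4}$. Integrating and using $|\zeta_\star|\ge1/2$, we obtain
$$|h(\zeta_\star)|\le8c_2\,\Gamma^{5/4}(32\tau)^{1/4}.$$
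Together with (17), this gives $\Gamma\le c_3\tau^{1/3}$. □

## 4 Discussion and interpretations

### 4.1 Comparison with the mean-square argument

The constant $c$ produced by the proof is about $1.5\cdot10^8$, and we have not tried to optimize it. The content of Theorem 1 is the order of growth. The elementary bound below has the wrong order, but it is the smaller of the two for any practical $\tau$.

**Proposition 2.** *Theorem 1 also holds with $4\sqrt\tau$ in place of $c\,\tau^{1/3}$.*

*Proof.* Put $E=\sqrt{16\tau-1}\,\Delta$. Suppose that $e=Eq$ satisfies $e^\top Se>1$ for a real unit vector $q$.

In (7), take $\upsilon=\pm z/|z|$ with $z=W_0^\dagger(x,u)$. Then $x^+=X_1z\pm e|z|$. For one of the two signs, Bellman's equation gives
$$(x^+)^\top Sx^+\ge(X_1z)^\top S(X_1z)+|z|^2\ge x^\top Sx.$$
This prevents convergence, so $E^\top SE\preceq I$.

By (6) and the Cauchy–Schwarz inequality,
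$$\|G(I-\zeta F)^{-1}E\|_\infty\le\sqrt\tau\sum_{j\ge0}2^{-j/2}<\sqrt{16\tau-1}.$$
Lemma 3(i) concludes the proof. □

### 4.2 Interpretation of the exponent

The following picture explains the exponent and motivates Section 5. Consider an oscillator whose input may be accompanied by a transversal error $\kappa$ times as large.

The input is safe only when that error is nearly tangent to the orbit, which happens for a fraction of order $1/\kappa$ of the time. Even then, the second-order effect of the error limits the relative decrease per step to order $1/\kappa^2$. The achievable damping rate is thus of order $\kappa^{-3}$, and it must overcome an instability of rate about $1/\tau$.

Proposition 2 accounts only for the second limitation. Theorem 1 shows that no system, of any dimension, escapes the combined rate.

### 4.3 Scope of the comparison

Theorem 1 does not use that the data come from one trajectory. It therefore applies to any uncertain system $[A\ B]+\Delta\Upsilon H$ with $\|\Upsilon\|\le1$, stabilizable $(A,B)$ and invertible $H$. One takes $W_0=H^{-1}$ and $X_1=[A\ B]W_0$.

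The unknown plant is time-invariant, while (2) allows switching. A certificate of the form (3) cannot tell the two apart, which is why (2) is the appropriate test for the methods of [1]. An adaptive controller such as the one in [13] can exploit constant parameters, and Theorem 1 says nothing about that possibility.

## 5 An oscillator that attains the bound

Fix $0<\delta\le1/100$ and put
$$\sigma=\delta^3/64,\qquad\lambda=\exp(\sigma+i\delta).$$
With $x\in\mathbb C\cong\mathbb R^2$ and $u\in\mathbb R$, consider the controllable plant
$$x^+=\lambda(x+u).\tag{18}$$
Let $\Delta$ be the real $2\times1$ matrix that represents $i\lambda$. We use two experiments in which the actual disturbance is zero, each with its own factor $\kappa$.

- **(a)** The state starts at $x(0)=0$, the input is $U_0=[1\ 0\cdots0]$, and $T\ge2+\sigma^{-1}\ln(8\delta^{-5})$. The factor is $\kappa=1/(16\delta)$.
- **(b)** The length is $T=3$, the input is $U_0=[0\ 0\ 1]$, and $|x(0)|$ is sufficiently large. The factor is $\kappa=1/(48\delta)$.

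**Theorem 2.** *In both cases Assumptions 1–2 hold and (1) is infeasible for $\Delta$. There are nevertheless continuous functions $\mathcal K$ and $V$, positively homogeneous of degree one and with $V$ positive definite, such that*
$$V(Ax+B\mathcal K(x))\le\exp(-\sigma)V(x)\quad\text{for all }x\text{ and all }(A,B)\in\mathcal C(\kappa\Delta).$$
*In case (a), $\kappa\ge\tau^{1/3}/102$.*

*Proof. Step 1: the ellipsoid.* We claim that $W_0$ has full row rank and that
$$\kappa\,|W_0^\dagger(x,u)|\le\frac{|u|}{16\delta}+\sigma|x|.\tag{19}$$

In case (a), $x(t)=\lambda^t$ for $t\ge1$, and $W_0W_0^\top=\operatorname{diag}(X_0X_0^\top,1)$. The last two columns of $X_0$ have length at least $|\lambda|^{T-2}$ and enclose the angle $\delta$. Since $1-\cos\delta\ge\delta^2/4$,
$$X_0X_0^\top\succeq|\lambda|^{2(T-2)}(1-\cos\delta)I\succeq\eta^{-2}I,\qquad\eta:=\delta^4/4.\tag{20}$$
As $\kappa\eta=\sigma$, this gives (19).

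In case (b), put $X=[x(0)\ x(1)]$. The identity $\lambda^2-2(\operatorname{Re}\lambda)\lambda+|\lambda|^2=0$ gives
$$W_0^{-1}(x,u)=(X^{-1}x,\,0)+u\,(|\lambda|^2,\,-2\operatorname{Re}\lambda,\,1).$$
The last vector has length at most $3$, and $\|X^{-1}\|\to0$ as $|x(0)|\to\infty$. Again (19) follows.

In both cases the least-squares estimate is exact, so Assumption 2 holds. Every transition of a pair in $\mathcal C(\kappa\Delta)$ has the form
$$x^+=\lambda(x+u+iw),\qquad w\in\mathbb R,\quad|w|\le\frac{|u|}{16\delta}+\sigma|x|.\tag{21}$$

*Step 2: the LMI is infeasible.* Since $U_0U_0^\top=1$, the set $\mathcal C(\Delta)$ contains $(A_\star,B_\star+s\Delta)$ for all $s\in[-1,1]$. Suppose that $K$ quadratically stabilizes this family. By the small-gain condition in Fact 1, $A_\star+(B_\star+s\Delta)K$ is then Schur stable for all complex $s$ with $|s|\le1$.

The row vector $\ell=[1\ \ i]$ satisfies $\ell A_\star=\lambda\ell$, $\ell B_\star=\lambda$ and $\ell\Delta=i\lambda$. For $s=i$, the closed loop therefore has the eigenvalue $\lambda$. This contradicts $|\lambda|>1$.

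*Step 3: the feedback.* Write $\varphi=\arg x$. We use two continuous $\pi$-periodic functions, described on $[-\pi/2,\pi/2]$:

- a cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $|\varphi|\le3\delta$ and to $0$ for $|\varphi|\ge4\delta$;
- a function $\chi_0\ge0$ with integral one and support in $[-\delta,\delta]$.

Let $\psi$ be a $\pi$-periodic function with $\psi'=\frac{\delta^2}8(\pi\chi_0-1)$. Define
$$\mathcal K(x)=-\delta^2\chi(\varphi)\operatorname{Re}x,\qquad V(x)=|x|\exp\psi(\varphi),$$
with $\mathcal K(0)=V(0)=0$.

For $x\ne0$ and $u=\mathcal K(x)$, write (21) as $x^+=\lambda x(1+\xi)$, where $\xi=(u+iw)/x$. We have $|w|\le(\delta\chi/16+\sigma)|x|$, and $|\sin\varphi|\le4\delta$ wherever $\chi\ne0$. Hence
$$|\xi|\le\frac{\delta\chi}8+\sigma,\qquad\operatorname{Re}\xi=\frac{u\cos\varphi+w\sin\varphi}{|x|}\le-\frac{11}{16}\delta^2\chi+\sigma.$$
From $\ln|1+\xi|\le\operatorname{Re}\xi+|\xi|^2/2$ we get
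$$\ln|x^+|-\ln|x|\le3\sigma-\tfrac12\delta^2\chi(\varphi).\tag{22}$$

Since $|\xi|\le\delta/4$, the angle advances by an amount in $[\delta/2,3\delta/2]$. The arc that it covers can meet the support of $\chi_0$ only if $\chi(\varphi)=1$. Thus
$$\psi(\varphi^+)-\psi(\varphi)\le-\frac{\delta^3}{16}+\frac\pi8\delta^2\chi(\varphi).\tag{23}$$
Because $\delta^3/16=4\sigma$ and $\pi/8<1/2$, adding (22) and (23) gives $\ln V(x^+)-\ln V(x)\le-\sigma$.

*Step 4: the half-life.* Appendix B shows that $\tau\le256\,\delta^{-3}$ in case (a). The last claim follows from $16\cdot256^{1/3}<102$. □

Case (b) shows that three samples already allow an arbitrarily large factor when the initial state is free. For experiments from rest, we can express the answer in terms of $T$ alone.

Let $\kappa(T)$ be the supremum of the factors $\kappa$ for which $\mathcal C(\kappa\Delta)$ is robustly stabilizable while (1) is infeasible for $\Delta$. The supremum runs over all dimensions, all experiments of length $T$ that start at rest and satisfy Assumption 1, and all admissible $\Delta$.

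**Corollary 1.** *For all sufficiently large $T$,*
$$\frac1{102}\Big(\frac T{\ln T}\Big)^{1/3}\le\kappa(T)\le c\,(2T)^{1/3}.$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 2. For the lower bound, take $\delta=(256\ln T/T)^{1/3}$ in case (a). For large $T$ we have $\delta\le1/100$ and $\exp(\sigma(T-2))\ge T^2\ge8\delta^{-5}$, so Theorem 2 applies. □

Theorems 1 and 2 match in $\tau$ up to constants. In terms of $T$, we have not determined whether the logarithm can be removed. We also leave open the worst-case order when the Lyapunov function is arbitrary but the feedback must be linear, since the feedback in Theorem 2 is nonlinear.

## Appendix

### A Proof of Lemma 4

*The rule.* Put $\varepsilon=N^{-1/3}$. Define $\Lambda_t$ like $\Lambda$, but using only the steps up to $t$. It is nondecreasing and is known before $\theta_t$ is drawn. While $\Lambda_t=0$ we take $\theta_t=0$. Otherwise, let $\ell_t$ be the least number $2^j$, $j\in\mathbb Z$, with $2^j\ge\Lambda_t$.

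A *phase* is a maximal run of steps with the same value $\ell_t=\ell$. After the drift of step $t$, we make the following moves, with independent fair signs.

1. If $t$ starts a phase, add $\pm3\ell$ times a unit vector orthogonal to the current position.
2. If the position $\beta$ then satisfies $|\langle\beta,v_t\rangle|<\varepsilon\ell$, add the *small kick* $\pm3\varepsilon\ell\,v_t$.

The sum of these moves is $\theta_t$. It has zero conditional mean, and it ensures $|\langle\beta_t,v_t\rangle|\ge\varepsilon\ell\ge r_t$.

*One phase.* Condition on the history up to and including move 1 of a phase, and scale so that $\ell=1$. Let $\bar\beta$ be the position at that moment, and put $\varrho=|\bar\beta|\ge3$. Freeze the process when the phase ends.

Let $p_t$ be the probability of a small kick at step $t$, and put $\nu^2=9\varepsilon^2\sum_tp_t$. This is the expected energy of the small kicks. The drifts of the phase have total length at most $1$, and a small kick never decreases $|\beta|$. Hence, at every moment,
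$$|\beta|\ge\varrho-1,\qquad\mathbb E|\beta-\bar\beta|\le1+\nu.$$

Let $\beta'$ be an independent copy of the process, and follow the quantity
$$\mathcal A=\mathbb E|\det(\beta,\beta')|.$$
It starts at $0$. By bilinearity and independence, it ends at a value of at most $2\varrho(1+\nu)+(1+\nu)^2$.

Applying the drifts of step $t$, first to one copy and then to the other, lowers $\mathcal A$ by at most $2(\varrho+1+\nu)\,\mathbb E|d_t|$. All drifts together thus lower it by at most $2(\varrho+1+\nu)$.

By Jensen's inequality, the kicks never lower the conditional expectation of $|\det(\beta,\beta')|$. Suppose that both copies are kicked at step $t$, which has probability $p_t^2$. Let $(y,q)$ and $(y',q')$ be their coordinates along and across $v_t$, labelled so that $|q'|\ge|q|$. Then $|y|,|y'|<\varepsilon$ and $|q'|\ge\varrho-2\ge\varrho/3$.

Before the kicks, $|yq'-y'q|\le2\varepsilon|q'|$. After them, the average over the first sign is at least $3\varepsilon|q'|$. So the kicks of step $t$ raise $\mathcal A$ by at least $\varepsilon\varrho\,p_t^2/3$. Altogether,
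$$\frac{\varepsilon\varrho}3\sum_tp_t^2\le2\varrho(1+\nu)+(1+\nu)^2+2(\varrho+1+\nu).$$
Since $\varrho\ge3$, this gives $\varepsilon\sum_tp_t^2\le15(1+\nu)^2$. By the Cauchy–Schwarz inequality and $N\varepsilon^3=1$,
$$\nu^2\le9\varepsilon^2\Big(N\sum_tp_t^2\Big)^{1/2}\le9\sqrt{15}\,(1+\nu).$$
Hence $\nu\le36$.

*All phases.* A phase has conditional expected energy at most $(9+36^2)\ell^2$. The values $\ell$ are distinct powers of two below $2\Lambda$, so their squares sum to at most $\frac{16}3\Lambda^2$. Finally, $\frac{16}3(9+36^2)<7000$. □

### B The half-life in case (a) of Theorem 2

Fix $x$. Put $x_k=F^kx$, $z_k=Gx_k$, $f_k=Sx_k$ and $J=x^\top Sx$.

The sequence $x_k$ solves (18) with $u_k=U_0z_k$, and $|u_k|\le|z_k|$. It tends to zero, so $x=-\sum_k\lambda^{-k}u_k$. By the Cauchy–Schwarz inequality,
$$|x|^2\le\frac J{1-|\lambda|^{-2}}\le\frac J\sigma.$$
Thus $S\succeq\sigma I$.

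By (5),
$$z_k=X_0^\top(f_k-\bar\lambda f_{k+1})-U_0^\top\operatorname{Re}(\bar\lambda f_{k+1}),$$
and the two terms are orthogonal. With (20), this gives
$$|f_k-\bar\lambda f_{k+1}|\le\eta|z_k|,\qquad|\operatorname{Re}(\bar\lambda f_{k+1})|\le|z_k|.\tag{24}$$
The first inequality and $\eta=16\delta\sigma$ yield
$$f_k=\bar\lambda^{-k}f_0+\rho_k,\qquad|\rho_k|^2\le\frac{\eta^2J}{2\sigma}\le\frac{\sigma J}{50}.$$

Let $L=\lceil1/\sigma\rceil$. For every $\varphi$,
$$\sum_{k<L}\cos^2(k\delta+\varphi)\ge\frac L2-\frac1{2\sin\delta}\ge\frac L4.$$
The second inequality in (24) then gives
$$\exp(-2)\,\frac L4\,|f_0|^2\le\sum_{k<L}\big(\operatorname{Re}(\bar\lambda^{-k}f_0)\big)^2\le2J+2L|\lambda|^2\frac{\sigma J}{50}\le3J.$$
So $|f_0|^2\le90\,\sigma J$. Consequently,
$$x_k^\top Sx_k=f_k^\top S^{-1}f_k\le\frac{|f_k|^2}\sigma\le\Big(180\exp(-2\sigma k)+\frac1{25}\Big)J.$$
This is at most $J/2$ for $k\ge3/\sigma$. Hence $\tau\le4/\sigma=256\,\delta^{-3}$. □
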